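# A proof without chains of Nishiyama's maximal inequality for continuous martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Nishiyama's entropy inequality for families of continuous local martingales, with an explicit constant. The chaining construction is replaced by one comparison for a penalized maximum, applied as the points of the index set are added one at a time. The only probabilistic step is to stop a positive local martingale. The rate of convergence theorem for M-estimators in the Gaussian white noise model is then deduced.

*AMS subject classifications:* 60G44, 60G15, 62G05.

*Keywords and phrases.* Martingale, maximal inequality, metric entropy, rate of convergence.

## 1 Introduction and preliminaries

Let $\{X^\psi:\psi\in\Psi\}$ be continuous local martingales indexed by a totally bounded metric space $(\Psi,\rho)$. Consider the event on which the quadratic variation of every difference $X^\psi-X^\phi$ is at most $\kappa^2\rho(\psi,\phi)^2$. Theorem 2.3 of Nishiyama (1999) bounds the expected modulus of continuity of $\psi\mapsto X^\psi$ on this event, uniformly in time, by $\kappa$ times an entropy integral. The statistical results of that paper rest on this inequality. Our goal is to prove it in full generality by a simpler method. (We use the theorem numbers of the preprint of August 1997.)

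The original proof combines an exponential inequality, a bound for finite maxima and a chaining argument. For an extension to martingales with jumps see Nishiyama (2007), and for a treatment by majorizing measures see Van der Vaart and van Zanten (2005). The shortest earlier route we know uses the same two probabilistic bounds in the textbook proof of the inequality of Dudley (1967), as in Section 2.2 of Van der Vaart and Wellner (1996). One takes nets at a geometric sequence of scales and joins each point to the coarsest net by a chain. One then estimates the links at each level, treats separately the link between the ends of two chains, and compares the resulting series with an integral.

Our approach uses no geometric sequence of scales and does not split an increment into a chain of links. List the points of a finite subset of $\Psi$, and let $L_k$ be the Lipschitz constant of the sample path on the first $k$ of them. For a fixed point $x$, maximize
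$$\sup_{t\le\tau}|X^x_t-X^a_t|-2L_k\,\rho(x,a)$$
over these $k$ points $a$. The penalty is twice the Lipschitz constant, so some maximizer is at most three times as far from $x$ as the nearest of the $k$ points. This controls the change of the maximum from $k$ to $k+1$, and the resulting bounds add up exactly to an integral. Probability enters only afterwards, to bound the mean of $L_k$.

The ingredients have the following sources. The penalized maximum is the Lipschitz extension formula of McShane (1934). Van Handel (2018) varies the coefficient of a metric penalty in order to construct nets for generic chaining. Pathak and Zhivotovskiy (2026) vary the coefficient of a quadratic penalty on the sample path. They obtain identities for the Gaussian width of a convex subset of $\mathbb R^d$, and recover Dudley's bound there through results on Gaussian least squares. These two papers are the closest in method that we know. The farthest-point ordering used below is that of Gonzalez (1985). Lemma 2.5 is the usual exponential bound for a finite maximum, combined with the inequality of Ville (1939) for a mixture of exponential martingales, as in Robbins (1970). What we believe to be new is the proof of Lemma 2.4, in which the penalty is tied to the Lipschitz constant on a growing set.

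Section 2 contains the whole proof of the maximal inequality. In Section 3 we deduce the rate of convergence criterion, Theorem 3.1 of Nishiyama (1999). No result of that paper is used.

We end the section with notation. The covering number $N(\Psi,\rho;\varepsilon)$ is the least number of closed balls of radius $\varepsilon$ needed to cover $\Psi$, where the centers may lie in a larger metric space. We write $\rho(x,A)=\inf_{a\in A}\rho(x,a)$. Outer probability and expectation are $P^*$ and $E^*$, and $\langle Y\rangle$ is the quadratic variation of $Y$. We use one standard consequence of Itô's formula: if $Y$ is a continuous local martingale with $Y_0=0$, then $\exp(\lambda Y-\lambda^2\langle Y\rangle/2)$ is a continuous local martingale for every real $\lambda$ (Revuz and Yor (1999), Proposition IV.3.4).

## 2 Maximal inequality for continuous martingales

Fix a stochastic basis, a metric space $(\Psi,\rho)$ and a family $X=\{X^\psi:\psi\in\Psi\}$ of continuous local martingales. The following two notions are taken from Nishiyama (1999).

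**Definition 2.1** *Given any versions of the quadratic variations, the corresponding quadratic $\rho$-modulus of $X$ is*
$$\|X\|_{\rho,t}=\sup_{\psi\ne\phi}\frac{\sqrt{\langle X^\psi-X^\phi\rangle_t}}{\rho(\psi,\phi)},\qquad t\ge0.$$
*It is not required to be measurable.*

**Definition 2.2** *We call $X$ $\rho$-separable if there is a countable set $\Psi^*\subset\Psi$ with the following property. Outside one null set, $X^\psi_t$ lies in the closure of $\{X^\phi_t:\phi\in\Psi^*,\ \rho(\psi,\phi)<\varepsilon\}$ for all $\psi\in\Psi$, $t\ge0$ and $\varepsilon>0$.*

**Theorem 2.3** *Suppose that $(\Psi,\rho)$ is totally bounded, that $X$ is $\rho$-separable with $X_0^\psi=0$ for all $\psi$, and that $\tau$ is a finite stopping time. Then, for every quadratic $\rho$-modulus and all $\eta,\kappa>0$,*
$$E^*\sup_{t\le\tau}\ \sup_{\rho(\psi,\phi)\le\eta}|X^\psi_t-X^\phi_t|\,\mathbf 1_{\{\|X\|_{\rho,\tau}\le\kappa\}}\ \le\ 60\,\kappa\int_0^{\eta/2}\sqrt{\log N(\Psi,\rho;\varepsilon)}\,d\varepsilon .$$

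This implies the original statement, whose right-hand side is $C\kappa\int_0^\eta\sqrt{\log[1+N(\Psi,\rho;\varepsilon)]}\,d\varepsilon$ with an unspecified universal constant $C$.

The proof uses two lemmas. The first is deterministic and takes the place of chaining.

**Lemma 2.4** *Let $T=\{\psi_1,\dots,\psi_m\}$ carry a metric $\rho$ and a pseudo-metric $D$. Put $T_k=\{\psi_1,\dots,\psi_k\}$, and let $L_k\ge0$ be the least number such that $D\le L_k\rho$ on $T_k\times T_k$. Put*
$$R_k=\max_{x\in T}\rho(x,T_k),\qquad k(\varepsilon)=\min\{k:R_k\le\varepsilon\}.$$
*Then, for every $\eta>0$,*
$$\max_{\rho(\psi,\phi)\le2\eta}D(\psi,\phi)\le12\int_0^\eta L_{k(\varepsilon)}\,d\varepsilon .$$

*Proof.* Fix $x\in T$ and set
$$U_k=\max_{a\in T_k}\{D(x,a)-2L_k\,\rho(x,a)\}.$$
Then $U_m=0$. Let $b$ be a point of $T_k$ that is $\rho$-nearest to $x$. If $a\in T_k$ and $\rho(x,a)>3\rho(x,b)$, then
$$D(x,a)-D(x,b)\le L_k\,\rho(a,b)\le L_k\{\rho(x,a)+\rho(x,b)\}\le2L_k\{\rho(x,a)-\rho(x,b)\},$$
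so $b$ does at least as well as $a$ in the maximum. Hence $U_k$ is attained at a point within distance $3R_k$ of $x$. That point also belongs to $T_{k+1}$, and $L_{k+1}\ge L_k$. Therefore
$$U_k-U_{k+1}\le6R_k(L_{k+1}-L_k),\qquad 1\le k<m. \tag{1}$$

Put $j=k(\eta)$ and sum (1) over $j\le k<m$. For these $k$ we have $R_k=\int_0^\eta\mathbf 1_{\{k<k(\varepsilon)\}}\,d\varepsilon$, because $R_k\le\eta$ and $k<k(\varepsilon)$ is equivalent to $\varepsilon<R_k$. Thus
$$U_j\le6\int_0^\eta(L_{k(\varepsilon)}-L_j)\,d\varepsilon .$$
So every $a\in T_j$ with $\rho(x,a)\le3\eta$ satisfies
$$D(x,a)\le U_j+6\eta L_j\le6\int_0^\eta L_{k(\varepsilon)}\,d\varepsilon. \tag{2}$$

If $\rho(\psi,\phi)\le2\eta$, choose $a\in T_j$ within distance $\eta$ of $\psi$, and add the inequalities (2) for $x=\psi$ and $x=\phi$. □

**Lemma 2.5** *Let $Y^1,\dots,Y^q$ be continuous local martingales starting at zero, $\tau$ a finite stopping time and $\kappa>0$. If $B$ is an event on which $\langle Y^i\rangle_\tau\le\kappa^2$ for every $i$, then*
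$$E\max_{i\le q}\sup_{t\le\tau}Y^i_t\,\mathbf 1_B\le\kappa\sqrt{2\log(eq)} .$$

*Proof.* For $\lambda>0$, the process
$$S=\frac1q\sum_{i=1}^q\exp\bigl(\lambda Y^i-\lambda^2\langle Y^i\rangle/2\bigr)$$
is a positive continuous local martingale with $S_0=1$. Stopped on reaching $e^u$, where $u>0$, it is a bounded martingale of mean one. Hence $\xi=\log\sup_tS_t\ge0$ satisfies $P(\xi>u)\le e^{-u}$, and so $E\xi\le1$. On $B$ we have
$$\lambda Y^i_t\le\xi+\log q+\lambda^2\kappa^2/2\qquad\text{for all } i\le q,\ t\le\tau.$$
The expectation in the statement is therefore at most $\lambda^{-1}\log(eq)+\lambda\kappa^2/2$. Take $\lambda=\kappa^{-1}\sqrt{2\log(eq)}$. □

*Proof of Theorem 2.3.* Put $D(\psi,\phi)=\sup_{t\le\tau}|X^\psi_t-X^\phi_t|$. With the versions of the quadratic variations that define $\|X\|_\rho$, let
$$B=\{\langle X^\psi-X^\phi\rangle_\tau\le\kappa^2\rho(\psi,\phi)^2\ \text{ for all }\psi,\phi\in\Psi^*\}.$$
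This set is measurable and contains $\{\|X\|_{\rho,\tau}\le\kappa\}$. By Definition 2.2 with $\varepsilon=\eta/2$, the quantity under $E^*$ is bounded, outside a null set, by the random variable
$$\sup\{D(\psi,\phi):\psi,\phi\in\Psi^*,\ \rho(\psi,\phi)\le2\eta\}\,\mathbf 1_B .$$
By monotone convergence, it suffices to bound its mean with $\Psi^*$ replaced by a finite subset $T$.

List $T$ so that each $\psi_{k+1}$ is a point farthest from $T_k$, that is, $\rho(\psi_{k+1},T_k)=R_k$. This ordering is not random. Since $R_k>\varepsilon$ for $k<k(\varepsilon)$, the points of $T_{k(\varepsilon)}$ are more than $\varepsilon$ apart. A closed ball of radius $\varepsilon/2$ contains at most one of them, so
$$k(\varepsilon)\le N(\Psi,\rho;\varepsilon/2). \tag{3}$$

For $k\ge2$, apply Lemma 2.5 to the $q=k(k-1)$ processes $(X^a-X^b)/\rho(a,b)$, where $(a,b)$ runs over the ordered pairs of distinct points of $T_k$. Their overall maximum on $[0,\tau]$ is $L_k$. Since $eq\le4k(k-1)\le k^3$, we get
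$$E\,L_k\mathbf 1_B\le\kappa\sqrt{6\log k}. \tag{4}$$
This also holds for $k=1$, because $L_1=0$. Lemma 2.4, (4) and (3) now give
$$E\max_{\substack{\psi,\phi\in T\\ \rho(\psi,\phi)\le2\eta}}D(\psi,\phi)\,\mathbf 1_B
\le12\int_0^\eta E\,L_{k(\varepsilon)}\mathbf 1_B\,d\varepsilon
\le24\sqrt6\,\kappa\int_0^{\eta/2}\sqrt{\log N(\Psi,\rho;\varepsilon)}\,d\varepsilon ,$$
and $24\sqrt6<60$. □

## 3 Rate of convergence in the white noise model

Suppose that we observe $dX^n_t=f(t)\,dt+n^{-1/2}dW_t$ on $[0,1]$, where $f\in L^2[0,1]$ and $W$ is a standard Wiener process. For a separable metric space $(\Theta,d)$ and maps $\alpha:\Theta\to L^2[0,1]$ and $\beta:\Theta\to\mathbb R$, put
$$M(\theta)=\int_0^1\alpha(t;\theta)f(t)\,dt+\beta(\theta),\qquad M^n(\theta)=\int_0^1\alpha(t;\theta)\,dX^n_t+\beta(\theta).$$
Fix $\theta_0\in\Theta$. Write $\Theta_\delta=\{\theta:d(\theta,\theta_0)\le\delta\}$ and $\rho_\alpha(\theta,\vartheta)=\|\alpha(\theta)-\alpha(\vartheta)\|_{L^2[0,1]}$. With $Z(\theta)=\int_0^1\{\alpha(t;\theta)-\alpha(t;\theta_0)\}\,dW_t$, we have
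$$M^n(\theta)-M^n(\theta_0)=M(\theta)-M(\theta_0)+n^{-1/2}Z(\theta). \tag{5}$$

Each $Z(\theta)$ is defined only up to a null set, so evaluating $Z$ at an estimator $\widehat\theta_n$ requires a convention. Nishiyama's proof takes the estimators to have values in a fixed countable set $\Theta^*$ containing $\theta_0$. We allow either this convention, or arbitrary estimators together with a $d$-separable version of $Z$ whose countable separating set $\Theta^*$ contains $\theta_0$. In both cases, almost surely,
$$|Z(\widehat\theta_n)|\le G(\delta):=\sup_{\theta\in\Theta^*\cap\Theta_\delta}|Z(\theta)|\qquad\text{for all }\delta>d(\widehat\theta_n,\theta_0). \tag{6}$$

**Theorem 3.1** *Let $\delta_0\in(0,\infty]$, $0<a<p$ and $c,c'>0$. Let $\varphi:(0,\delta_0)\to(0,\infty)$ be such that $\delta^{-a}\varphi(\delta)$ is non-increasing. Assume the following two conditions.*

**(A)** *$M(\theta)-M(\theta_0)\le-c\,d(\theta,\theta_0)^p$ for all $\theta\in\Theta_{\delta_0}$.*

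**(B)** *$\int_0^\infty\sqrt{\log N(\Theta_\delta,\rho_\alpha;\varepsilon)}\,d\varepsilon\le c'\varphi(\delta)$ for all $\delta\in(0,\delta_0)$.*

*Let $r_n>0$ satisfy $r_n^{-1}<\delta_0$ and $r_n^p\varphi(r_n^{-1})\le n^{1/2}$. Suppose that*
$$M^n(\widehat\theta_n)\ge M^n(\theta_0)-O_{P^*}(r_n^{-p})$$
*and, if $\delta_0<\infty$, that $d(\widehat\theta_n,\theta_0)=o_{P^*}(1)$. Then $d(\widehat\theta_n,\theta_0)=O_{P^*}(r_n^{-1})$.*

The original statement also assumes a bound on the $\rho_\alpha$-diameter of $\Theta_\delta$, which we do not need. The proof is an integral form of the usual peeling argument (Van der Vaart and Wellner (1996), Theorem 3.2.5).

*Proof.* For $\delta\in(0,\delta_0)$, apply Theorem 2.3 to the martingales $\int_0^t\psi\,dW$ indexed by the countable set $\alpha(\Theta^*\cap\Theta_\delta)\subset L^2[0,1]$. This set is totally bounded by (B). Taking $\tau=\kappa=1$ and $\eta$ larger than its diameter, we get $EG(\delta)\le60c'\varphi(\delta)$.

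Fix $K\ge1$ and put
$$s=K/r_n,\qquad H=n^{-1/2}\int_s^{\delta_0}G(\delta)\,\delta^{-p-1}\,d\delta,$$
with $H=0$ if $s\ge\delta_0$. For $r_n^{-1}\le\delta<\delta_0$ we have $\varphi(\delta)\le(r_n\delta)^a\varphi(r_n^{-1})\le n^{1/2}r_n^{a-p}\delta^a$. Hence
$$EH\le\frac{60c'}{p-a}\,K^{a-p}.$$

Write $u=d(\widehat\theta_n,\theta_0)$. Suppose that $s<u\le\delta_0/2$ and that $M^n(\widehat\theta_n)\ge M^n(\theta_0)-cs^p/2$. Then (5) and (A) give $n^{-1/2}Z(\widehat\theta_n)\ge cu^p/2$. By (6), outside a null set,
$$H\ge\frac c2\,u^p\int_u^{2u}\delta^{-p-1}\,d\delta=\frac{c(1-2^{-p})}{2p}.$$
Markov's inequality for $H$ therefore yields
$$P^*(r_nu>K)\le P^*(u>\delta_0/2)+P^*\Bigl(M^n(\widehat\theta_n)<M^n(\theta_0)-\tfrac c2K^pr_n^{-p}\Bigr)+CK^{a-p},$$
where $C$ depends only on $a,p,c,c'$. The first term on the right is zero if $\delta_0=\infty$, and otherwise tends to zero as $n\to\infty$. Take the upper limit in $n$ and then let $K\to\infty$. □
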